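# A Short Lyapunov Proof for Time-delay Induced Stochastic Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Dimitrieski, Reyer, Belabbas and Ebenbauer for stochastic extremum seeking with delayed perturbations and an adaptive step size. One Lyapunov identity yields global exponential convergence of the second moment to an $O(\varepsilon^2)$-neighbourhood of zero, for every $\varepsilon>0$, under one explicit inequality. This inequality holds for all parameters covered by the original argument. The same identity shows that the printed theorem needs a correction: the exploration amplitude must be tied to the step size, as it is in the original proof.

## I. Introduction

Extremum seeking (ES) methods minimize a function using only its values. Dimitrieski, Reyer, Belabbas and Ebenbauer [1] proposed a discrete-time ES algorithm which correlates the latest change of the objective with a delayed random perturbation. A momentum variable stores the result and also sets the size of later perturbations. For a scalar quadratic objective, their main theorem asserts exponential convergence of the mean and exponential practical convergence of the variance.

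The proof in [1], the only one we know of, uses nine lemmas and two propositions. It derives a six-dimensional recursion for the second moments, applies Jury's criterion to a quintic, and treats the nonlinear remainders with a comparison result for two-sided vector inequalities.

The main contribution of this paper is a proof which needs none of these steps. It rests on two ideas. First, after a shift of one time index, the algorithm is exactly a planar linear system driven by a single random sign. Second, in suitable coordinates, one noise amplitude is bounded in terms of the position alone and the other in terms of the momentum alone. A sum of four squares is then a Lyapunov function, and its decrement gives the stability condition in closed form.

One point about the statement must be made first. Theorem 1 of [1] fixes the exploration variance $\psi$ and allows all sufficiently small step sizes $\rho$. **Read in this way, its variance claim is false**, as we prove in Proposition 1. The proof in [1] instead sets $\psi=q\rho^4$ and lets $\rho$ become small with $q$ fixed. We prove the theorem under this scaling, and more generally whenever the moment matrix of [1] is stable. The claim about the mean holds as printed.

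The algorithm is related to residual feedback [2] and its filtered version [3]. Lauand and Meyn [4], [5] use state-dependent exploration to stabilize a different single-observation scheme. The mean dynamics are those of the heavy-ball method [6], whose stochastic versions are studied, for example, in [7], [8]. Our tools are classical: stochastic Lyapunov functions [9], Lyapunov–Krasovskii terms for delayed states [10], and the perturbation of a weak Lyapunov function into a strict one [11]. The independence of $y_{k+1}$ from $w_k$ and the eigenvalue analysis of the mean are already in [1]. Our proofs assume no result from these works.

Section II states the problem and the results. Section III compares the parameter conditions with those of [1], and Section IV concludes. The proofs are in the Appendix.

*Notation:* We write $\mathbb R^+$ for the positive reals and $|\cdot|$ for the Euclidean norm. The symbol $\mathbb E_k$ denotes expectation conditional on $w_0,\dots,w_{k-1}$. All iterates take finitely many values, so all expectations exist.

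## II. Problem Statement and Main Result

To minimize $J:\mathbb R\to\mathbb R$, the algorithm of [1] iterates

$$
\begin{aligned}
x_{k+1}&=x_k-\rho y_k+(|y_k|+\varepsilon)\,g(w_k), && k\ge0,\\
y_{k+1}&=(1-\beta)y_k+\frac{h(w_{k-1})}{|y_{k-1}|+\varepsilon}\big(J(x_k)-J(x_{k-1})\big), && k\ge1.
\end{aligned}
\tag{1}
$$

Here $\rho,\varepsilon\in\mathbb R^+$ and $\beta\in(0,2)$. The initial values $x_0,y_0,y_1\in\mathbb R$ are arbitrary.

**Setup 1.** The $w_k$ are independent and uniform on $\{-\omega,\omega\}$, with $\omega>0$. The functions $g$ and $h$ are odd, agree in sign, and vanish only at zero.

**Assumption 1.** $J(x)=J^*+\frac\mu2(x-x^*)^2$, with $\mu\in\mathbb R^+$ and $x^*,J^*\in\mathbb R$.

As in [1], let $\chi:=\mathbb E[h(w_k)^2]$, $\psi:=\mathbb E[g(w_k)^2]$ and $\tilde x_k:=x_k-x^*$. We abbreviate

$$
a:=1-\beta,\qquad c:=\mu\sqrt\chi,\qquad \sigma:=\sqrt\psi,\qquad \kappa:=c\sigma,\qquad m:=\rho^2+\sigma^2,
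$$

and define

$$
\Delta:=\beta(2-\beta)-(2-\beta)\frac{cm^2}{2\rho\sigma}-\frac{c^2m^2}{4}-\rho^2\kappa^2.
\tag{2}
$$

**Theorem 1.** *Let system (1) satisfy Setup 1 and Assumption 1.*

1. *If $\beta>\rho\kappa=\mu\rho\sqrt{\chi\psi}$, then $\mathbb E[(x_k,y_k)]$ converges exponentially to $(x^*,0)$, for every $\varepsilon>0$ and all initial values.*
2. *If $\Delta>0$, then $\beta>\rho\kappa$. Moreover, there are $C>0$ and $\lambda\in(0,1)$, depending only on $\chi,\psi,\mu,\rho,\beta$, such that*

$$
\mathbb E[\tilde x_k^2+y_k^2]\le C\lambda^k(\tilde x_0^2+y_0^2+y_1^2)+C\varepsilon^2
\tag{3}
$$

*for every $\varepsilon>0$, all initial values and all $k\ge0$.*

The left side of (3) bounds $\operatorname{Var}(x_k)+\operatorname{Var}(y_k)$. The variance therefore converges exponentially to the interval $[0,C\varepsilon^2]$, which lies in $[0,\varepsilon]$ when $\varepsilon\le\varepsilon_0:=1/C$.

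The theorem of [1], with the scaling used in the proof of [1, Lemma 9], is a special case. Neither $\beta_0$ nor $\varepsilon$ has to be small.

**Corollary 1.** *Let $\chi,\mu,q\in\mathbb R^+$ and $\beta_0\in(0,1)$ be arbitrary. There is $\rho_0>0$ such that both conclusions of Theorem 1 hold whenever $\rho\in(0,\rho_0]$, $\psi=q\rho^4$ and $|\beta-1|\le\beta_0$.*

Some relation between $\psi$ and $\rho$ is unavoidable.

**Proposition 1.** *Let system (1) satisfy Setup 1 and Assumption 1. If*

$$
\kappa(\psi+2\rho^2)\ge2\rho\beta,
\tag{4}
$$

*then $\sup_k\mathbb E[\tilde x_k^2]=\infty$ for every $\varepsilon>0$ and all initial values. If also $\beta>\rho\kappa$, then $\operatorname{Var}(x_k)$ is unbounded.*

For any fixed $\chi,\psi,\mu$, take $\beta=1$ and $\rho<\min\{\kappa\psi/2,\,1/\kappa\}$. Then the variance is unbounded, however small $\rho$ and $\varepsilon$ are. This refutes the literal reading of [1, Theorem 1].

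## III. Comparison and Numerical Example

This section is not used in the proofs.

The argument of [1] requires all eigenvalues of a $6\times6$ moment matrix $A_{ms}$, defined in its Appendix, to lie inside the unit circle. This requirement implies $\Delta>0$. To see this, add columns $1,3,5$ of $I-A_{ms}$ to columns $2,4,6$, respectively. Rows $1,3,5$ become unit vectors, which leaves

$$
\det(I-A_{ms})=\det\begin{bmatrix}
0&-m&2\rho\\
-c^2m&D&c^2\rho(3\sigma^2+\rho^2)-2a\kappa\\
-\kappa&\rho a-\frac\kappa2(3\rho^2+\sigma^2)&\beta+4\rho\kappa
\end{bmatrix},
$$

where $D:=1-a^2-c^2m^2/4-\rho^2\kappa^2$. Expansion along the first row gives

$$
\det(I-A_{ms})=2\rho\kappa D-(2-\beta)c^2m^2=2\rho\kappa\Delta.
$$

This determinant is positive when $A_{ms}$ is stable. Hence Theorem 1 covers every parameter choice to which the argument of [1] could apply.

Our proof also avoids a gap in that argument. It bounds $(\varepsilon+2|y|)/(|y|+\varepsilon)^2$ uniformly in $y$ and $\varepsilon\in(0,\varepsilon_0]$, although this quotient equals $1/\varepsilon$ at $y=0$. We need only $|y|/(|y|+\varepsilon)\le1$.

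As an example, the first simulation in [1] uses $\mu=2$, $\chi=121/4$, $\psi=0.01$, $\beta=0.75$ and $\rho=0.12$. Formula (2) gives $\Delta\approx0.56$, so Theorem 1 applies. If only the step size is changed, to any $\rho\le0.007$, then (4) holds. The mean still converges, but the variance is unbounded.

## IV. Conclusions and Outlook

One quadratic identity proves the convergence theorem of [1] in corrected form and shows why the correction is needed. It replaces the smallness assumptions by the explicit condition $\Delta>0$ and gives a residual second moment of order $\varepsilon^2$.

We have not determined the behaviour of the variance when neither $\Delta>0$ nor (4) holds. The multidimensional problem raised in [1] is also left open.

## References

[1] N. Dimitrieski, M. Reyer, M.-A. Belabbas, and C. Ebenbauer. Time-delay induced stochastic optimization and extremum seeking. arXiv:2410.20572, 2024.

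[2] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos. A new one-point residual-feedback oracle for black-box learning and control. arXiv:2006.10820, 2020.

[3] X. Chen, Y. Tang, and N. Li. Improve single-point zeroth-order optimization using high-pass and low-pass filters. In *International Conference on Machine Learning*, 2022.

[4] C. K. Lauand and S. Meyn. Global convergence and acceleration for single observation gradient free optimization. arXiv:2509.04424, 2025.

[5] C. K. Lauand and S. Meyn. Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing. arXiv:2612.16645, 2026.

[6] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

[7] S. Gadat, F. Panloup, and S. Saadane. Stochastic heavy ball. arXiv:1609.04228, 2016.

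[8] B. Can, M. Gürbüzbalaban, and L. Zhu. Accelerated linear convergence of stochastic momentum methods in Wasserstein distances. arXiv:1901.07445, 2019.

[9] H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

[10] E. Fridman. *Introduction to Time-Delay Systems: Analysis and Control*. Birkhäuser, 2014.

[11] M. Malisoff and F. Mazenc. *Constructions of Strict Lyapunov Functions*. Springer, 2009.

## V. Appendix

### A. Auxiliary Results

By Setup 1, $g(w_k)=\sigma s_k$ and $h(w_k)=\sqrt\chi\,s_k$, where the $s_k:=\operatorname{sign}g(w_k)$ are independent uniform signs. Put

$$
r_k:=|y_k|+\varepsilon,\qquad u_k:=\tilde x_k-\rho y_k,\qquad \xi_k:=(\tilde x_k,y_k,y_{k+1}).
$$

Because of the delay in (1), $\xi_k$ is determined by $w_0,\dots,w_{k-1}$. Thus, for any functions $F,G$ of $\xi_k$,

$$
\mathbb E_k[F+Gs_k]=F,\qquad \mathbb E_k[(F+Gs_k)^2]=F^2+G^2.
\tag{5}
$$

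The first lemma writes the algorithm in this form.

**Lemma 1.** *For all $k\ge0$,*

$$
\begin{aligned}
\tilde x_{k+1}&=u_k+\sigma r_ks_k,\\
u_{k+1}&=u_k-\rho y_{k+1}+\sigma r_ks_k,\\
y_{k+2}&=\kappa u_k+ay_{k+1}+d_ks_k,
\end{aligned}
\tag{6}
$$

*where $d_k$ is a function of $\xi_k$ satisfying*

$$
\Big|d_k-\frac{cm}2r_k\Big|\le c\rho\,(|\tilde x_k|+\rho\varepsilon).
\tag{7}
$$

*Proof.* The first two equations restate the $x$-update. The $y$-update reads

$$
y_{k+2}-ay_{k+1}=\frac{cs_k}{2r_k}\big((u_k+\sigma r_ks_k)^2-\tilde x_k^2\big).
$$

Since $s_k^2=1$, this is the third equation with $d_k:=\frac{c}{2r_k}(u_k^2-\tilde x_k^2+\sigma^2r_k^2)$. Substituting $u_k=\tilde x_k-\rho y_k$ gives

$$
d_k-\frac{cm}2r_k=-c\rho\,\tilde x_k\frac{y_k}{r_k}-c\rho^2\,\frac{r_k^2-y_k^2}{2r_k}.
$$

Now (7) follows from $|y_k|\le r_k$ and $0\le r_k^2-y_k^2\le2\varepsilon r_k$. ∎

The second lemma is the Lyapunov identity. The weight $K$ is chosen to cancel the cross term.

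**Lemma 2.** *For $\ell\in\mathbb R$, define*

$$
b:=a+\rho\ell,\qquad K:=\frac{\ell+(\kappa-\ell)b}{\rho},\qquad B:=1-b^2-\rho^2K,
$$

*and $V_k:=(y_{k+1}-\ell u_k)^2+Ku_k^2$. Then*

$$
\mathbb E_k[V_{k+1}]=V_k-\kappa(2\ell-\kappa)u_k^2-By_{k+1}^2+K\sigma^2r_k^2+(d_k-\ell\sigma r_k)^2.
\tag{8}
$$

*Proof.* By (5) and (6),

$$
\mathbb E_k[V_{k+1}]=\big((\kappa-\ell)u_k+by_{k+1}\big)^2+K(u_k-\rho y_{k+1})^2+K\sigma^2r_k^2+(d_k-\ell\sigma r_k)^2.
$$

Subtract $V_k$ from the first two terms. The coefficient of $u_k^2$ is $(\kappa-\ell)^2-\ell^2=-\kappa(2\ell-\kappa)$. That of $2u_ky_{k+1}$ is $(\kappa-\ell)b-\rho K+\ell=0$. That of $y_{k+1}^2$ is $b^2+\rho^2K-1=-B$. ∎

### B. Proof of Main Result

*Proof of Theorem 1.* For part 1, equations (5) and (6) show that the vector $\mathbb E[(u_k,y_{k+1})]=\mathbb E[(\tilde x_{k+1},y_{k+1})]$ obeys a linear recursion with characteristic polynomial

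$$
p(z)=z^2-(2-\beta)z+1-\beta+\rho\kappa.
$$

Nonreal roots have squared modulus $1-\beta+\rho\kappa<1$. Real roots lie in $(-1,1)$, because $p(\pm1)>0$ and $p$ is minimal at $1-\beta/2\in(0,1)$. This proves part 1.

For part 2, let $\Delta>0$. All constants below depend only on $\chi,\psi,\mu,\rho,\beta$.

*Step 1: the weights.* Take $\ell:=cm/(2\sigma)$ in Lemma 2, so that (7) bounds the last term of (8). Then $\kappa(2\ell-\kappa)=c^2\rho^2>0$, and hence $|\kappa-\ell|<\ell$. From (2), $m\ge\rho^2$ and $m\ge2\rho\sigma$ we get

$$
\beta>\frac{cm^2}{2\rho\sigma}\ge\max\{\rho\ell,\,2\rho\kappa\}.
$$

Thus $\beta>\rho\kappa$ and $-1<a<b<1$, which gives $K>0$.

Next, $\rho K=\beta\ell+a\kappa+\rho\ell(\kappa-\ell)$ and $m\kappa=2\sigma^2\ell$. Therefore

$$
\begin{aligned}
b^2+mK&=a^2+\frac{\beta m\ell+a(m\kappa+2\rho^2\ell)}{\rho}+m\kappa\ell-\sigma^2\ell^2\\
&=a^2+(2-\beta)\frac{m\ell}{\rho}+\sigma^2\ell^2.
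\end{aligned}
$$

Comparison with (2) yields

$$
B-\sigma^2(K+c^2\rho^2)=1-b^2-mK-\rho^2\kappa^2=\Delta.
\tag{9}
$$

In particular, $B>0$.

*Step 2: the Lyapunov function.* Define

$$
W_k:=V_k+c^2\rho^2\tilde x_k^2+By_k^2.
$$

This is a sum of four squares with positive weights, and it is positive definite in $\xi_k$. Since $\mathbb E_k[\tilde x_{k+1}^2]=u_k^2+\sigma^2r_k^2$, the two added terms cancel the two negative terms of (8). Using (7) and (9), we obtain, for some constant $C_1$,

$$
\begin{aligned}
\mathbb E_k[W_{k+1}]&=V_k+\sigma^2(K+c^2\rho^2)r_k^2+(d_k-\ell\sigma r_k)^2\\
&\le V_k+(B-\Delta)(|y_k|+\varepsilon)^2+c^2\rho^2(|\tilde x_k|+\rho\varepsilon)^2\\
&\le W_k-\Delta y_k^2+C_1\varepsilon(|\xi_k|+\varepsilon).
\end{aligned}
\tag{10}
$$

*Step 3: strict decrease.* Choose $\delta\in(0,\Delta/3]$ so small that

$$
P_k:=W_k-\delta(2y_k^2+y_{k+1}^2)
$$

is still positive definite in $\xi_k$. By (5) and (6), $\mathbb E_k[y_{k+2}^2]\ge(\kappa u_k+ay_{k+1})^2$. Hence (10) gives

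$$
\mathbb E_k[P_{k+1}]\le P_k-\delta\big[y_k^2+y_{k+1}^2+(\kappa u_k+ay_{k+1})^2\big]+C_1\varepsilon(|\xi_k|+\varepsilon).
$$

The bracket is positive definite in $\xi_k$, since $\kappa>0$. By Young's inequality, half of the negative term absorbs $C_1\varepsilon|\xi_k|$, at the cost of a constant times $\varepsilon^2$. Any two positive definite quadratic forms are comparable, so there are $\lambda\in(0,1)$ and $C_2>0$ with

$$
\mathbb E_k[P_{k+1}]\le\lambda P_k+C_2\varepsilon^2.
$$

Iterating gives $\mathbb E[P_k]\le\lambda^kP_0+C_2\varepsilon^2/(1-\lambda)$. As $P_k$ is comparable to $|\xi_k|^2$, this proves (3). ∎

*Proof of Corollary 1.* With $\psi=q\rho^4$ we have $\sigma=\sqrt q\,\rho^2$ and $m=\rho^2(1+q\rho^2)$. As $\rho\to0$, the three subtracted terms in (2) are $O(\rho)$, $O(\rho^4)$ and $O(\rho^6)$, uniformly in $\beta$. Since $\beta(2-\beta)\ge1-\beta_0^2>0$, we have $\Delta>0$ for all sufficiently small $\rho$. ∎

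*Proof of Proposition 1.* Take $\ell:=\kappa/2$ in Lemma 2. Then $b>-1$ and $K=\kappa(1+b)/(2\rho)>0$. By (4),

$$
K\sigma^2-B=mK-(1-b^2)=(1+b)\Big(\frac{\kappa(\psi+2\rho^2)}{2\rho}-\beta\Big)\ge0.
$$

The $u_k^2$ term in (8) vanishes. Dropping the last square there and using $r_k^2\ge y_k^2+\varepsilon^2$ gives

$$
\mathbb E_k[V_{k+1}+By_{k+1}^2]\ge V_k+By_k^2+K\sigma^2\varepsilon^2.
$$

Thus the expectation of a fixed quadratic form in $\xi_k$ tends to infinity, and so does $\mathbb E[|\xi_k|^2]$. By (6), $\mathbb E[\tilde x_{k+1}^2]\ge\sigma^2\,\mathbb E[y_k^2]$ for all $k$, so $\mathbb E[\tilde x_k^2]$ cannot be bounded. If $\beta>\rho\kappa$, the mean is bounded by part 1 of Theorem 1, and therefore $\operatorname{Var}(x_k)$ is unbounded. ∎
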